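# How Many Random-Walk Steps Does Substructure Encoding Need? Tight Bounds Beyond Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk return probabilities are a common way to give graph neural networks structural information that message passing cannot compute. Yao, Wang, Zhang and Liang support this choice with a theorem on regular graphs of small degree $r$: about $(1+\epsilon)\log_{r-1}n$ steps separate two given nodes. In this work, we remove the regularity assumption, separate all nodes at once, and prove matching lower bounds. Consider a uniformly random graph with any prescribed degrees between $3$ and $e^{o(\sqrt{\log n})}$. Let $r$ be the most frequent degree, and let $m$ be the number of nodes of other degrees. We show that with high probability
$$\min\{\log_{r-1}n,\ 2\log_{r-1}(n/m)\}+O(\sqrt{\log n})$$
steps give every node its own encoding. For every bounded degree sequence, the first term is exact and the second has the optimal order. We further show that collecting the encodings over $T$ hops divides the second term by $(d-1)^{T/2}$, where $d$ is the minimum degree. Finally, on irregular graphs of bounded degree, adding landing probabilities lowers the length from $\Theta((\log n)^{1/2})$ to $\Theta((\log n)^{1/3})$.

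## 1 Introduction

Message-passing graph neural networks (GNNs) are at most as expressive as the 1-dimensional Weisfeiler–Lehman test [14, 16]. A cheap remedy is to attach to each node the probabilities that a random walk from that node is back after $1,2,\dots,\ell$ steps [3, 19]. Yao et al. [17] build their SEK-GNN on this encoding. They enrich it in two ways: with probabilities of landing in each hop, and with the encodings of nearby nodes, which they call contextualized substructure information.

The walk length $\ell$ controls both the power and the cost of these features. The main theorem of [17] gives a sufficient length, but only for regular graphs of degree below $\sqrt{2\log 2n}$ and for one pair of nodes. It has no matching lower bound, and it does not say how many steps the two enrichments save.

This leads to our question: ***Given the degrees of a graph, how many random-walk steps does each of these encodings need in order to tell all nodes apart?***

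Our contributions are the following.

- We determine the length needed by return probabilities for every degree sequence with degrees between $3$ and $e^{o(\sqrt{\log n})}$, up to an additive $O(\sqrt{\log n})$. The leading term starts to fall once more than $\sqrt n$ nodes have an exceptional degree. For bounded degrees we also determine the order of the second term (Theorem 1).
- We determine how much contextualization saves, with matching upper and lower bounds. This applies to regular graphs too (Theorem 2).
- We prove that landing probabilities change the exponent of $\log n$ from $1/2$ to $1/3$ on irregular graphs (Theorem 3).

## 2 Preliminary

### 2.1 Notation

Multisets are written $\{\!\{\cdot\}\!\}$, and $\log$ is the natural logarithm. A node $u$ has degree $d_u$. The nodes at distance exactly $k$ from $u$ form $S_k(u)$, and those at distance at most $k$ form $B_k(u)$. For a set $U$, $B_k(U)$ is the union of the balls of its nodes.

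Let $A$ be the adjacency matrix. Fix $\sigma\in\{0,1\}$ and put
$$a_u=d_u+\sigma,\qquad \tilde A=A+\sigma I,\qquad P(x,y)=\tilde A_{xy}/a_x .$$
The walk of [17] has $\sigma=1$, and the simple random walk has $\sigma=0$. All results hold for both. We write $P^t(x,U)=\sum_{y\in U}P^t(x,y)$, and
$$p_t(u)=P^t(u,u),\qquad \mathbf p_\ell(u)=(p_1(u),\dots,p_\ell(u)).$$

### 2.2 Random graphs with given degrees

Throughout, $G$ is uniform among the simple graphs on $n$ nodes with a given degree sequence. The minimum degree is $d\ge3$ and the maximum degree is $\Delta$. Let $r$ be a most frequent degree, let $q=r-1$, and let $m$ be the number of nodes whose degree is not $r$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

### 2.3 The guarantee for regular graphs

Theorem 1 of [17] concerns two $n$-node $r$-regular graphs with $3\le r<\sqrt{2\log 2n}$. It asserts that $2K$ steps discriminate two $K$-hop ego-networks, for $K$ up to
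$$\left\lceil\left(\tfrac12+\epsilon\right)\frac{\log 2n}{\log(r-1)}+1\right\rceil .$$
The statement has to be read probabilistically. For instance, disjoint copies of the $4\times4$ rook's graph and of the Shrikhande graph have different ego-networks but the same return probabilities. Accordingly, the argument in [17] treats one prescribed pair of nodes in two uniformly random graphs and aims at failure probability $o(1/n)$. It leaves a collision probability unestimated, and we do not rely on it.

## 3 How to choose the number of random-walk steps

We begin with the quantity to be determined.

**Definition 1.** (***Separation length***) The separation length $\ell^*(G)$ is the least $\ell$ for which the vectors $\mathbf p_\ell(u)$ of all nodes are distinct. It is $\infty$ if there is no such $\ell$.

A walk learns nothing while it sees only an $r$-regular tree. Around a typical node, the first cycle appears at radius about $\frac12\log_q n$, and the first node of another degree at radius about $\log_q(n/m)$. The walk has to reach one of them and come back. This motivates the next definition.

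**Definition 2.** (***Onset length***) The onset length of the degree sequence is
$$L=\min\{\log_q n,\ 2\log_q(n/m)\},$$
where the second entry is $\infty$ if $m=0$.

**Theorem 1.** *Suppose that $\log\Delta=o(\sqrt{\log n})$. Put $J=\lceil\sqrt{\log n}\,\rceil$ and $\ell=\lfloor L+37J\rfloor$. Let $H$ be any graph with at most $n$ nodes and degrees in $[1,\Delta]$, chosen independently of $G$.*

*(a) For each node $u$ of $G$ and each other node $v$ of $G$ or $H$,*
$$\Pr[\mathbf p_\ell(u)=\mathbf p_\ell(v)]\le n^{-2+o(1)}.$$
*With probability at least $1-n^{-1+o(1)}$, all these pairs are separated simultaneously. In particular, $\ell^*(G)\le L+37J$ w.h.p.*

*(b) For every fixed $c>0$, w.h.p. $\ell^*(G)\ge L-cJ$.*

*(c) If $\Delta$ is bounded, then w.h.p. $\ell^*(G)\ge L+cJ$, where $c>0$ depends only on the bound on $\Delta$.*

The proof is in Appendices A.1–A.3. For regular graphs, $L+37J=(1+o(1))\log_{r-1}n$. So part (a) contains the guarantee of [17], with fewer steps, a smaller failure probability and a wider range of degrees. For bounded degrees, the theorem gives the following picture.

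| Nodes whose degree is not $r$ | Separation length, w.h.p. |
|---|---|
| $m\le\sqrt n$ | $\log_q n+\Theta(\sqrt{\log n})$ |
| $m=\Theta(n^{\theta})$, $\frac12<\theta<1$ | $2(1-\theta)\log_q n+\Theta(\sqrt{\log n})$ |
| $m=\Omega(n)$ | $\Theta(\sqrt{\log n})$ |

## 4 Contextualized substructure encoding

We now turn to the two enrichments of [17]. The first is the information that one $T$-hop layer of SEK-GNN receives when the node features are return probabilities.

**Definition 3.** (***Contextualized encoding***) For an integer $T\ge0$, put
$$\mathbf c_{T,\ell}(u)=\big(\{\!\{\mathbf p_\ell(x):x\in S_i(u)\}\!\}\big)_{i=0}^{T}.$$
Let $\ell_T^*(G)$ be the least $\ell$ for which these encodings are distinct for all nodes.

Yao et al. suggest that context should raise the collision probability to a power equal to the size of the ego-network. The next theorem makes this idea precise and shows that the resulting saving cannot be improved.

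**Theorem 2.** *Let $T=T(n)\ge0$, $N=(d-1)^T$ and $J=\lceil\sqrt{(\log n)/N}\,\rceil$. Suppose that*
$$\log\Delta+\log\log n=o(J).\tag{1}$$
*Then parts (a) and (b) of Theorem 1 hold with this $J$, with $\mathbf c_{T,\ell}$ in place of $\mathbf p_\ell$ and $\ell_T^*$ in place of $\ell^*$. If moreover $\Delta$ is bounded and at least $\eta n$ nodes have degree $d$, for a fixed $\eta>0$, then w.h.p.*
$$\ell_T^*(G)=L+\Theta\left(\sqrt{\frac{\log n}{(d-1)^T}}\right).$$
*The implied constants do not depend on $T$.*

Theorem 2 is proved together with Theorem 1. On a random regular graph of fixed degree, return probabilities alone need $\Theta(\sqrt{\log n})$ steps beyond $\log_{r-1}n$. With $O(\log\log n)$ hops of context, $\omega(n)\log\log n$ extra steps suffice, for any $\omega(n)\to\infty$.

The second enrichment is the encoding $(f_1,f_2,f_3)$ of [17]. We use summation as its aggregator.

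**Definition 4.** (***Full encoding***) The vector $\mathbf f_\ell(u)$ lists the numbers
$$P^t(u,S_k(u))\quad\text{and}\quad\sum_{x\in S_k(u)}P^t(x,S_k(u)),\qquad 1\le t\le\ell,\quad 0\le k\le\ell/2 .$$
Define $\hat\ell_T(G)$ like $\ell_T^*(G)$, with $\mathbf f_\ell$ in place of $\mathbf p_\ell$.

**Theorem 3.** *Suppose that $\Delta$ is bounded and that the fraction of nodes of degree $d$ lies in $[\eta,1-\eta]$, for a fixed $\eta>0$. If $N=(d-1)^T=o(\log n/(\log\log n)^3)$, then w.h.p.*
$$\hat\ell_T(G)=\Theta\left(\left(\frac{\log n}{(d-1)^T}\right)^{1/3}\right).$$
*The implied constants do not depend on $T$.*

The proof is in Appendix A.4. Under these hypotheses $L=O(1)$, so Theorem 2 gives the same expression with exponent $1/2$ for return probabilities. Landing probabilities therefore save an unbounded factor.

## 5 Space and time complexity

A closed walk of length at most $\ell$ from $u$ stays in $B=B_{\lfloor\ell/2\rfloor}(u)$. Hence $\mathbf p_\ell(u)$ can be computed with $O(\ell\Delta|B|)$ arithmetic operations. Take bounded degrees and the length in Theorem 1. The total cost is $n^{3/2+o(1)}$ for regular graphs and $ne^{O(\sqrt{\log n})}$ when $m=\Omega(n)$.

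For bounded degrees, $p_t(u)$ is a rational number with $O(t)$ bits. When $m=\Omega(n)$, the exact encoding of a node thus has $O(\ell^2)=O(\log n)$ bits. This is the smallest possible order for $n$ distinct labels.

## 6 Related Work

Bollobás [2] showed that distance sequences up to radius $(\frac12+\epsilon)\log_{r-1}n$ distinguish the nodes of a random regular graph. His level-by-level exposure underlies the GNN results in [6, 10, 17, 18], and we use it too. Mossel and Sun [13] located the radius at which neighborhoods determine a random regular graph, at $(\log n+\log\log n)/(2\log(r-1))+O(1)$. Results on distances or whole neighborhoods do not imply separation by return probabilities, since different neighborhoods can have the same return probabilities.

Another line of work labels nodes by walk counts. Fuhlbrück, Köbler, Verbitsky and Zhukovskii [7] proved that closed walks of lengths $2$, $3$ and $4$ separate the nodes of the dense random graph $G(n,1/2)$. Verbitsky and Zhukovskii [15] treat open walks in the same model, and use counting to limit what short walks can identify. Our lower bounds also count encodings, after removing the part contributed by the regular tree.

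Finally, Isaev et al. [9] show that color refinement, started from any non-trivial coloring, separates the nodes of a random regular graph of large degree. They combine switchings with estimates of Erdős–Littlewood–Offord type [4], and our Lemma 4 is in the same spirit. Our Lemma 6 is a form of Halász's inequality [8]. Its proof by Hölder's inequality is known; see Ferber, Jain and Zhao [5], who build on work of Howard and Oskolkov.

## 7 Conclusion

We determined how the walk length needed for substructure encoding depends on the degree sequence, on the amount of context, and on the use of landing probabilities. Among degree sequences with the same most frequent degree, regular ones have the largest leading term.

Several questions remain. We have not determined the constants inside the $\Theta$ terms. Degrees $1$ and $2$, and polynomially large degrees, are not covered. Like [17], we compare encodings exactly, and it would be useful to know the effect of finite precision.

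## A Appendix

The plan is as follows. We pass to the pairing model and show that, of any two nodes, one has branches that it reaches before the other. These branches grow until they meet many cycles or many nodes of exceptional degree. From then on, each further level makes a collision less likely by a large factor. The lower bounds follow by counting encodings.

We work under (1). Theorem 1 is the case $T=0$, $N=1$. Since $J\to\infty$, we have $N\le\log n$, and therefore
$$T=o(J),\qquad \Delta\log n=e^{o(J)},\qquad \Delta^{O(J)}=n^{o(1)},\qquad NJ=o(\log n).\tag{2}$$
Put $\delta=\max\{m,\sqrt n\}/n$, so that $q^{L/2}=1/\delta$. A probability is *negligible* if it is $n^{-\omega(1)}$. By (2), $\exp(-e^{cJ})$ is negligible for each fixed $c>0$. We always take $n$ large.

### A.1 THE PAIRING MODEL

Give each node $x$ a set of $d_x$ half-edges, and pair all $M=\sum_x d_x$ half-edges uniformly at random. Conditioned on being simple, the resulting multigraph is $G$. Probabilities in the appendix refer to the unconditioned pairing unless $G$ is named. A loop contributes $2$ to the diagonal of $A$.

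An *exploration* proceeds in *steps*. Each step selects an unpaired half-edge, using only what has been revealed, and reveals its partner. We say that the step *lands* on that partner and on its node. Starting nodes and nodes already landed on are *seen*. A *clash* is a step that lands on a seen node.

During the first $n^{2/3}$ steps, a step lands in a given set of $s$ available half-edges with conditional probability between $s/(\Delta n)$ and $s/n$. We also use the following form of the Chernoff bound. If events are revealed in turn, with conditional probabilities bounded by fixed numbers of sum $\lambda$, then
$$\Pr[\text{at least }b\text{ of them occur}]\le(e\lambda/b)^b\qquad(b\ge\lambda).\tag{3}$$

**Lemma 1.** *If an event $E$ is decided by an exploration of at most $n^{2/3}$ steps, then $\Pr[E\mid\text{simple}]\le(1+o(1))\Pr[E]$.*

*Proof.* McKay [12] proved that if $\Delta^4=o(M)$, then
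$$\Pr[\text{simple}]=\exp\big(-\lambda-\lambda^2+O(\Delta^4/M)\big),\qquad \lambda=\frac1{2M}\sum_x d_x(d_x-1).$$
Fix an outcome $\omega$ of the exploration. The remaining half-edges are paired uniformly, and this residual pairing must be simple if the whole pairing is. Its value of $\lambda+\lambda^2$ differs from the original one by $O(\Delta^2n^{-1/3})=o(1)$. Hence $\Pr[\text{simple}\mid\omega]\le(1+o(1))\Pr[\text{simple}]$. Apply Bayes' rule and sum over the outcomes in $E$. ∎

**Definition 5.** (***Free edge***) Given nodes $u\ne v$ and $R\ge1$, let $\Gamma$ be the graph induced by $B_R(\{u,v\})$. An edge $uy$ is *free* if it is a bridge of $\Gamma$ and the side containing $y$ is a tree that avoids $v$. This tree is its *branch*. Generation $k$ of the branch consists of its nodes at distance $k$ from $u$.

Call $x$ *tame* if $B_{3R+1}(x)$ induces at most one cycle. The first claim below is standard (compare [11]).

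**Lemma 2.** *Let $R=O(J)$. In $G$, each node is tame with probability at least $1-n^{-2+o(1)}$. If $u\neq v$ are tame, then after possibly exchanging their names, at least $d-2$ edges at $u$ are free.*

*Proof.* Reveal the partners of all half-edges in $B_{3R+1}(x)$ in breadth-first order. There are $n^{o(1)}$ steps, and each is a clash with probability at most $n^{-1+o(1)}$. Two cycles require two clashes. Lemma 1 now gives the first claim.

The component of $u$ in $\Gamma$ lies in $B_{3R+1}(u)$, so it has at most one cycle. If $u$ is on no cycle, all edges at $u$ are bridges. At most one of them leads to a cycle and at most one leads to $v$, so the others are free.

If $u$ is on the cycle, its other $d_u-2$ edges are bridges that lead to trees. They are all free unless one leads to $v$. In that case $v$ is on no cycle, and we exchange the names. ∎

### A.2 PROOF OF THE UPPER BOUND IN THEOREMS 1 AND 2

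Fix nodes $u\ne v$, and put $W_k=B_{T+k}(\{u,v\})$. Let $\mathcal F_k$ record all pairs with a half-edge at distance less than $T+k$ from $\{u,v\}$. The half-edges in $W_k$ that are not in these pairs are *open at level $k$*. Let $O_k$ be their number.

For $x\in W_0$, put $g_x(y)=P^k(x,y)/a_y$. This function is determined by $\mathcal F_k$ and vanishes outside $W_k$. Reversibility gives $P^k(y,x)=a_xg_x(y)$, and hence
$$p_{2k+1}(x)=a_x\sum_{y,y'}g_x(y)\tilde A_{yy'}g_x(y'),\qquad p_{2k+2}(x)=a_x\sum_y\frac{(\tilde Ag_x)(y)^2}{a_y}.\tag{4}$$
Both numbers are determined by $\mathcal F_{k+1}$. For a half-edge $\alpha$ at $y$ we write $g_x(\alpha)=g_x(y)$.

**Definition 6.** (***Owned half-edge***) A node $x\in W_0$ *owns* an open half-edge at $y$, at level $k$, if $x$ is the only node of $W_0$ within distance $k$ of $y$. Let $Z_k(x)$ be the number of half-edges that $x$ owns.

If $x$ owns $\alpha$, then $g_x(\alpha)>0$, while $g_{x'}(\alpha)=0$ for all other $x'\in W_0$.

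Put $N'=\lceil N/2\rceil$. Let $\mathcal S$ be the event that there are distinct nodes
$$u_1,\dots,u_{N'}\in S_T(u)\setminus B_T(v)\quad\text{with}\quad Z_J(u_i)\ge2^J .$$
This event is determined by $\mathcal F_J$. It holds whenever $d-2$ edges at $u$ are free for $R=T+J$. Indeed, for $T=0$ take $u_1=u$. For $T\ge1$, take the $u_i$ among the at least $(d-2)(d-1)^{T-1}\ge N/2$ nodes in generation $T$ of the branches. In both cases $u_i$ owns the open half-edges of its descendants in generation $T+J$, and there are at least $2^J$ of these.

Until the end of Lemma 4, we condition on an outcome of $\mathcal F_J$ in $\mathcal S$ and fix the $u_i$. Put
$$k_0=\lceil L/2\rceil,\qquad K=k_0+18J.$$
If $m>0$, let $r'$ be a most frequent degree other than $r$. It is the degree of $m'\ge m/\Delta$ nodes. Call level $k$ *good* if the following conditions, all determined by $\mathcal F_k$, hold:

- (G1) $|W_k|\le n^{0.6}$.
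- (G2) $Z_k(u_i)\ge e^{6J}/\delta$ for all $i$.
- (G3) If $m>\sqrt n$, then $W_k$ contains at most $m'/2$ nodes of degree $r'$.

**Lemma 3.** *Except with negligible probability, all levels $k$ with $k_0+11J\le k\le K$ are good.*

*Proof.* Put $\gamma=2^{-J/2}$. Since $K=O(\log n)$, (2) gives $\gamma\Delta K=o(1)$.

Consider a level $J\le k<K$ with $|W_k|\le n^{0.6}$ and $Z:=Z_k(u_i)\ge2^J$. Reveal the partners of the half-edges owned by $u_i$ in a first phase, and those of the other open half-edges in a second phase. A step is *bad* if it is a clash in the first phase, or if it is in the second phase and lands on a node discovered in the first.

The conditional probabilities of bad steps have bounds whose sum is at most
$$Z\cdot\frac{\Delta(n^{0.6}+Z)}n+\Delta n^{0.6}\cdot\frac{\Delta Z}n\le Zn^{-0.3}.$$
Since $\gamma Z\ge2^{J/2}$, (3) shows that there are at most $\gamma Z$ bad steps, except with negligible probability.

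Each bad step affects at most two of the $Z$ half-edges. Each unaffected one leads to a new node $y$ that receives no other open half-edge. At level $k+1$, $u_i$ owns the other $d_y-1$ half-edges of $y$. Thus
$$Z_{k+1}(u_i)\ge2(1-2\gamma)Z_k(u_i).\tag{5}$$

Suppose also that $\delta\le e^{-J}$. A step lands on a node of degree other than $r$ with probability at most $\Delta e^{-J}$. By (3), except with negligible probability, at most $\gamma Z$ steps of the first phase do so, and at most $\gamma O_k$ steps in total. Then
$$Z_{k+1}(u_i)\ge q(1-3\gamma)Z_k(u_i),\qquad O_{k+1}\le(q+\gamma\Delta)O_k.\tag{6}$$

We iterate these bounds from level $J$, where $|W_J|$ and $O_J$ are $n^{o(1)}$.

If $\delta>e^{-J}$, then $K=O(J)$, so (G1) holds at all levels up to $K$ by (2). Iterating (5) gives $Z_k(u_i)\ge2^{k-1}$. For $k\ge11J$ this is at least $e^{7J}\ge e^{6J}/\delta$.

If $\delta\le e^{-J}$, iterating (6) gives $O_k\le 2O_Jq^K\le n^{1/2+o(1)}$. Since $|W_{k+1}|\le|W_k|+O_k$, condition (G1) persists through the induction. We also get $Z_k(u_i)\ge2^{J-1}q^{k-J}$. For $k\ge k_0+11J$ this is at least $2^{11J-1}/\delta\ge e^{6J}/\delta$.

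Finally, let $m>\sqrt n$. Then $|W_J|\le m'/4$. While (G1) holds, there are at most $\Delta n^{0.6}$ further steps. Each lands on a node of degree $r'$ with probability at most $\Delta m'/n$. By (3), the probability that $m'/4$ of them do so is negligible. This gives (G3). ∎

**Lemma 4.** *Let $v_1,\dots,v_{N'}\in W_0\setminus\{u_1,\dots,u_{N'}\}$, with repetitions allowed. If level $k$ is good, then*
$$\Pr\big[p_t(u_i)=p_t(v_i)\text{ for all }i\text{ and }t\in\{2k+1,2k+2\}\ \big|\ \mathcal F_k\big]\le e^{-JN'}.$$

*Proof.* We find many independent switches, each of which changes the return probability of exactly one $u_i$.

*Choice of half-edges.* For each $i$ we select $z$ half-edges owned by $u_i$ and a target set $F_i$. In both cases below, (G2) provides enough owned half-edges.

- Case A: $m\le e^{2J}\sqrt n$. Put $t=2k+1$ and $z=\lceil\sqrt n\,\rceil$. Let $F_i$ consist of $\lceil e^{3J}\sqrt n\,\rceil$ further half-edges owned by $u_i$.
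- Case B: $m>e^{2J}\sqrt n$. Put $t=2k+2$ and $z=\lceil e^{3J}n/m\rceil$. Let $F_i$ consist of all half-edges at nodes of degree $r'$ outside $W_k$. By (G3), $m/\Delta\le|F_i|\le\Delta m$.

In both cases,
$$z|F_i|/n=e^{(3+o(1))J},\qquad z=o(|F_i|),\qquad N'z\le n^{1/2+o(1)}.\tag{7}$$

Assign to each selected half-edge $\alpha$ its own *spare* half-edge $\alpha'$, at a node of degree $r$ outside $W_k$. Call $(\alpha,\alpha')$ a *couple*. Let $F'$ consist of the half-edges at those nodes of degree $r$ outside $W_k$ that carry no spare. At least $n/\Delta$ nodes have degree $r$, so the spares exist and $|F'|\ge n/\Delta$. No element of $F'$ or of any $F_i$ is in a couple.

Let $\Pi$ be the uniform pairing of the half-edges not paired in $\mathcal F_k$. A couple of $u_i$ is *active* if $\Pi$ pairs $\alpha$ with some $\beta\in F_i$ and pairs $\alpha'$ with some $\beta'\in F'$. An active couple is *spoiled* if a node outside $W_k$ that carries $\beta$ or $\beta'$ has a second half-edge paired with an open or spare half-edge.

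*Many couples are active.* Fix $i$. In each of $\lfloor z/3\rfloor$ rounds, take a couple of $u_i$ whose members are both unpaired, and reveal their partners. This is possible because a round touches at most three couples. Each round finds an active couple with conditional probability at least
$$\frac{|F_i|-2z}{\Delta n}\cdot\frac{|F'|-2z}{\Delta n}.$$
By (7), the number found dominates a binomial variable of mean $e^{(3-o(1))J}$. So, except with negligible probability, each $u_i$ has at least $e^{5J/2}$ active couples.

*No couple is spoiled.* For a given couple, reveal the partners of $\alpha$ and $\alpha'$, and then those of the at most $2\Delta$ other half-edges in the definition. There are at most $n^{0.6+o(1)}$ open or spare half-edges. The expected number of spoiled couples is therefore at most
$$\sum_i z\cdot\frac{|F_i|}n\cdot2\Delta\, n^{-0.4+o(1)}=n^{-0.4+o(1)}.$$
Hence, with probability at least $1-n^{-0.3}$, each $u_i$ has at least $e^{5J/2}$ active couples and none is spoiled.

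*Switching.* Toss an independent fair coin for every couple. On heads, exchange $\alpha$ and $\alpha'$ in $\Pi$. The resulting pairing is again uniform, so we may bound the probability for it. Fix a $\Pi$ with the two properties above, and fix the coins of the inactive couples. Switching an active couple of $u_i$ replaces the pairs $\{\alpha,\beta\},\{\alpha',\beta'\}$ by $\{\alpha',\beta\},\{\alpha,\beta'\}$.

In Case A, each $g_x$ vanishes on $\alpha'$ and $\beta'$. By (4), the switch changes $p_t(x)$ by
$$-2a_x\,g_x(\alpha)g_x(\beta).$$

In Case B, each $g_x$ vanishes on $\alpha'$, $\beta$ and $\beta'$. So $\tilde Ag_x$ changes only at the nodes of $\beta$ and $\beta'$. As the couple is not spoiled, its values there change from $(g_x(\alpha),0)$ to $(0,g_x(\alpha))$. By (4), the switch changes $p_t(x)$ by
$$a_x\,g_x(\alpha)^2\left(\frac1{r+\sigma}-\frac1{r'+\sigma}\right).$$

In both cases the change does not depend on the other coins. It is nonzero for $x=u_i$ and zero for every other $x\in W_0$. Thus the $N'$ differences $p_t(u_i)-p_t(v_i)$ are independent. Each is a constant plus a combination of at least $e^{5J/2}$ fair bits with nonzero coefficients.

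By the Erdős–Littlewood–Offord inequality [4], such a combination of $s$ bits takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$. The probability in the lemma is therefore at most $e^{-5JN'/4}+n^{-0.3}$. This is at most $e^{-JN'}$, since $JN'=o(\log n)$. ∎

*Proof of part (a).* Suppose that $\mathcal S$ holds and $\mathbf c_{T,2K}(u)=\mathbf c_{T,2K}(v)$. Then there are $v_i\in S_T(v)$ with $\mathbf p_{2K}(u_i)=\mathbf p_{2K}(v_i)$ for all $i$. No $v_i$ equals any $u_j$, and there are at most $\Delta^{TN'}$ choices of $(v_i)$.

For each choice, apply Lemma 4 successively at the $7J$ levels $k_0+11J\le k<K$. Together with Lemma 3, this gives
$$\Pr\Big[\mathcal S,\text{ and either }|W_K|>n^{0.6}\text{ or }\mathbf c_{T,2K}(u)=\mathbf c_{T,2K}(v)\Big]\le n^{-\omega(1)}+\Delta^{TN'}e^{-7J^2N'}\le n^{-3}.\tag{8}$$
Here we used $T\log\Delta=o(J^2)$ and $J^2N'\ge\frac12\log n$.

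The event in (8) is decided by exploring level by level, stopping at level $K$ or as soon as $|W_k|>n^{0.6}$. This takes at most $\Delta n^{0.6}$ steps. By Lemma 1, the event has probability at most $2n^{-3}$ in $G$.

By Lemma 2, if $u$ and $v$ are tame, then $\mathcal S$ holds for $(u,v)$ or for $(v,u)$. So in $G$, the probability that $u$ and $v$ are tame and have the same encoding is at most $4n^{-3}$.

If $v$ is a node of $H$, condition on $H$ and repeat the argument with $\{u\}$ in place of $\{u,v\}$. No exchange of names is needed in Lemma 2, and the numbers $p_t(v_i)$ are constants in Lemma 4. The same bound follows.

A given node fails to be tame with probability at most $n^{-2+o(1)}$, and some node fails with probability at most $n^{-1+o(1)}$. There are at most $2n^2$ pairs, and $2K\le\lfloor L+37J\rfloor$. Both claims of part (a) follow. ∎

### A.3 PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2

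In the $d$-regular tree, a ball of radius $T$ has $1+d(N-1)/(d-2)\le3N$ nodes. Call a node *thin* if its spheres of radius at most $T$ have the same sizes as in that tree. If an encoding of single nodes takes at most $V$ values, then its contextualized version takes at most $V^{3N}$ values on thin nodes.

**Lemma 5.** *Suppose that $\Delta$ is bounded, and that either $T=0$ or at least $\eta n$ nodes have degree $d$. Then w.h.p. $G$ has at least $n^{1/3}$ thin nodes.*

*Proof.* For $T=0$ every node is thin. Otherwise, run $\lfloor\sqrt n\rfloor$ trials. Each trial explores $T$ levels from an unseen node of degree $d$, and fails as soon as a step does not land on an unseen node of degree $d$.

A trial has at most $3N$ steps, and it succeeds with conditional probability at least $(\eta/\Delta)^{3N}=n^{-o(1)}$. The starting node of a successful trial is thin. The Chernoff bound and Lemma 1 finish the proof. ∎

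Fix $c>0$, and put $j=\lceil cJ\rceil$ and $h=\lfloor L/2\rfloor-j$. If $h\le T$, then $L\le3j$ by (2).

If $h>T$, call $x$ *plain* when $B_h(x)$ induces a tree and all its nodes have degree $r$ in the graph. In this case $1\le q^h\le2^{-j}/\delta$, so $m\le2^{-j}n$.

For $x$ of degree $r$, reveal the partners of the half-edges in $B_h(x)$ in breadth-first order. Stop at the first clash or the first node of another degree. There are at most $s_0=3\Delta2^{-j}/\delta$ steps. Since $\delta^2n\ge1$, the probability of stopping early is at most
$$s_0\big(\Delta\delta+\Delta(s_0+1)/n\big)=O(\Delta^32^{-j}).$$
By Lemma 1, the expected number of nodes of $G$ that are not plain is $O(\Delta^32^{-j}n)=o(n)$.

*Proof of part (b).* If $h>T$, then w.h.p. there are two plain nodes. Both have the same $\mathbf c_{T,2(h-T)}$ as a node of the infinite $r$-regular tree. Hence $\ell_T^*(G)>2(h-T)\ge L-3j$. If $h\le T$, the bound $\ell_T^*(G)\ge L-3j$ is trivial. As $c$ is arbitrary, part (b) follows. ∎

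*Proof of Theorem 1(c) and of the last claim of Theorem 2.* The hypotheses of Lemma 5 now hold. Put $s=4j$ and $D=(\Delta+1)!$. All entries of $P^i$ are multiples of $D^{-i}$, and
$$Ns^2=(16c^2+o(1))\log n.$$
We show that w.h.p. $\ell_T^*(G)>L+j$ if $c$ is small enough.

Suppose first that $h\le T$. The vector $\mathbf p_s(x)$ takes at most $(D^s+1)^s=e^{O(s^2)}$ values. So $\mathbf c_{T,s}$ takes at most $n^{O(c^2)}$ values on thin nodes. For small $c$, Lemma 5 gives two nodes with the same value. Hence $\ell_T^*(G)>s\ge L+j$.

Now suppose that $h>T$. Since $m=o(n)$, either $T=0$ or $r=d$. So every plain node is thin.

For a plain $x$, continue the breadth-first exploration until all half-edges in $B_{h+s}(x)$ are paired. This takes at most $s_1=O(\Delta^s/\delta)$ steps in total. A *defect* is a seen node that has degree other than $r$ or is an endpoint of a clash. The expected number of defects in the first $s_1$ steps is at most
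$$s_1\big(\Delta\delta+2\Delta(s_1+1)/n\big)=O(\Delta^{2s}).$$

Call $x$ *typical* if it is plain and has at most $\Delta^{3s}$ defects. By Markov's inequality and Lemma 1, the expected number of atypical nodes in $G$ is $O(2^{-j}n)$. Since $\Delta^{T+1}2^{-j}=o(1)$, w.h.p. at least $n/2$ nodes $u$ have only typical nodes in $B_T(u)$.

We claim that $\mathbf p_{2h+s}$ takes at most $e^{O(s^2)}$ values on typical nodes. To see this, use the non-backtracking polynomials (see [1]):
$$Q_1(X)=X,\qquad Q_2(X)=X^2-r,\qquad Q_{i+1}(X)=XQ_i(X)-qQ_{i-1}(X)\quad(i\ge2).$$
On the $r$-regular tree, $Q_h(A)$ is the indicator matrix of distance $h$. Put $Q(X)=Q_h((r+\sigma)X-\sigma)$.

If $x$ is plain, row $x$ of $Q(P)$ is the same as on the tree, so it is the indicator of $S_h(x)$. By reversibility, so is column $x$. Therefore
$$\Psi_i(x):=\big(Q(P)P^iQ(P)\big)(x,x)=\sum_{y\in S_h(x)}P^i(y,S_h(x)).$$
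The numbers $p_t(x)$ with $t\le2h$ equal their values on the tree, and $Q(X)^2X^i$ has degree exactly $2h+i$. Hence $\Psi_1(x),\dots,\Psi_s(x)$ determine $\mathbf p_{2h+s}(x)$.

Suppose that $y\in S_h(x)$ has no defect within distance $s$. Then each node other than $x$ within distance $s$ of $y$ has one neighbor closer to $x$ and $q$ neighbors farther away. So for $s$ steps, the distance between $x$ and a walk started at $y$ evolves as on the tree. The term of $y$ in $\Psi_i(x)$ then has its tree value for all $i\le s$.

For typical $x$, at most $\Delta^{4s+1}$ terms remain, and each lies in $[0,1]$. Thus $\Psi_i(x)$ is a multiple of $D^{-s}$ within $\Delta^{4s+1}$ of a number that does not depend on $x$. It has $e^{O(s)}$ possible values, which proves the claim.

The $n/2$ nodes found above are thin. So they share at most $e^{O(Ns^2)}=n^{O(c^2)}$ values of $\mathbf c_{T,2h+s}$. For small $c$, two of them have the same value, and $\ell_T^*(G)>2h+s\ge L+j$. ∎

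### A.4 PROOF OF THEOREM 3

We first record the anti-concentration inequality that we need [5, 8].

**Lemma 6.** *Let $\xi_x$ be finitely many i.i.d. integer random variables that take two distinct values with probability at least $c>0$ each. Suppose that the vectors $\mathbf z_x\in\mathbb Q^k$ include $g$ disjoint groups, each consisting of $\rho$ linearly independent vectors. Then for every $\mathbf y$,*
$$\Pr\Big[\sum_x\xi_x\mathbf z_x=\mathbf y\Big]\le(C/\sqrt g)^{\rho},$$
*where $C$ depends only on $c$.*

*Proof.* After scaling, assume $\mathbf z_x\in\mathbb Z^k$. Let $\varphi(\theta)=\mathbb E\,e^{2\pi i\theta\xi_x}$, and let $b$ be the difference of the two values. Then $|\varphi(\theta)|^2\le1-4c^2\sin^2(\pi b\theta)$, so $\int_0^1|\varphi|^g\le C/\sqrt g$.

By Fourier inversion and Hölder's inequality, the probability is at most
$$\prod_{\text{groups }I}\left(\int_{[0,1]^k}\prod_{x\in I}|\varphi(\boldsymbol\theta\cdot\mathbf z_x)|^g\,d\boldsymbol\theta\right)^{1/g}.$$
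Within a group, linear independence makes the numbers $\boldsymbol\theta\cdot\mathbf z_x$ independent and uniform modulo $1$. So each integral equals $(\int_0^1|\varphi|^g)^\rho$. ∎

*Lower bound.* With $D=(\Delta+1)!$ as before, $\mathbf f_\ell(x)$ has $O(\ell^2)$ entries, each a multiple of $D^{-\ell}$ in $[0,\Delta^\ell]$. It therefore takes $e^{O(\ell^3)}$ values. For $\ell=\lfloor c((\log n)/N)^{1/3}\rfloor$, thin nodes have at most $n^{O(c^3)}$ contextualized encodings. For small $c$, Lemma 5 gives two equal ones w.h.p.

*Upper bound.* Put $K=\lceil C_0((\log n)/N)^{1/3}\rceil$ for a large constant $C_0$, and put $R=T+K=O(J)$. By hypothesis, $\log\log n=o(K)$ and $T=o(K)$. For $0\le j<k\le K$, the number
$$Y_{k,j}(x)=P^{2k-j}(x,S_j(x))$$
is an entry of $\mathbf f_{2K}(x)$. The walks that contribute to it stay in $B_k(x)$. Those that reach distance $k$ take $k$ steps outward and then $k-j$ steps inward.

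Fix $u\ne v$ and a half-edge $\alpha$ at $u$. Let $E$ be the event that $\alpha$ lies in a free edge, and that every node of $S_T(u)$ has the same array $(Y_{k,j})$ as some node of $S_T(v)$. This event is decided in $n^{o(1)}$ steps. By Lemmas 1 and 2 and a union bound, it suffices to show that $\Pr[E]=O(n^{-3})$.

*Reduction to a branching process.* First explore $R$ levels from $\{u,v\}$ without selecting $\alpha$, and abort if a step lands on $\alpha$. Condition on the outcome. Then explore from $\alpha$ down to generation $R$, and abort at a clash. If $\alpha$ lies in a free edge, neither exploration aborts, and together they determine the arrays of all nodes in $B_T(\{u,v\})$.

Let $\mu(b)$ be the fraction of all half-edges that lie at nodes of degree $b$. A step of the second exploration lands on an unseen node of degree $b$ with probability at most $(1+n^{-1+o(1)})\mu(b)$, and there are $n^{o(1)}$ steps. At the cost of a factor $2$ in the probability, we may therefore assume that the branch is a tree whose degrees are i.i.d. with law $\mu$. By hypothesis, $\mu$ gives mass at least $\eta/\Delta^2$ to each of two degrees.

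Reveal the degrees in the generations before $T$. Choose $N'=\lceil N/\Delta\rceil$ distinct nodes $u_i$ in generation $T$, or take $u_1=u$ if $T=0$. Fix nodes $v_i\in S_T(v)$. There are at most $\Delta^{TN'}$ ways to choose $(v_i)$.

Every $v_i$ is at distance more than $k$ from generation $T+k$. So $Y_{k,j}(v_i)$ is determined by the degrees in the generations before $T+k$.

*One generation.* Let $K/2\le k\le K$. For a descendant $x$ of $u_i$ at depth $k$, with path $u_i=x_0,\dots,x_k=x$, put
$$w_x=a_{x_0}^{-1}(a_{x_1}\cdots a_{x_{k-1}})^{-2},\qquad \mathbf b(x)=(1,\ a_{x_1},\ a_{x_1}a_{x_2},\ \dots,\ a_{x_1}\cdots a_{x_{k-1}}).$$
Index the coordinates of $\mathbf b(x)$ by $0,\dots,k-1$. The walk down to $x$ and back up to $x_j$ has probability $w_x\mathbf b(x)_j/a_x$. Hence
$$\big(Y_{k,j}(u_i)\big)_{0\le j<k}=\mathbf y_{i,k}+\sum_x\frac{w_x}{a_x}\,\mathbf b(x),\tag{9}$$
where $\mathbf y_{i,k}$, $w_x$ and $\mathbf b(x)$ are determined by the degrees in the generations before $T+k$.

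*Many independent vectors.* The node $u_i$ has at least $2^{k'-1}$ descendants at depth $k'=\lceil k/2\rceil$. From each of them, follow first children down to depth $k$. Call this path a *spine*, and let $x^0$ be its last node.

A depth $j$ with $k'<j<k$ is a *fork* if the spine node at depth $j$ and the second child of its parent have different degrees. Over all these spines and depths, forks occur independently, each with probability at least a constant $c_0>0$.

For each fork $j$, choose a descendant $x^j$ at depth $k$ of that second child. The first nonzero coordinate of $\mathbf b(x^j)-\mathbf b(x^0)$ has index $j$, while that of $\mathbf b(x^0)$ has index $0$. So the vectors $\mathbf b(x^j)$ of one spine are linearly independent.

With probability at least $1/2$, a spine has at least $\rho=\lceil c_0k/4\rceil$ forks. By the Chernoff bound, the vectors in (9) include at least $2^{k/3}$ disjoint groups of $\rho$ independent vectors, except with probability $\exp(-\Omega(2^{k/2}))$. This is negligible because $\log\log n=o(k)$. Whether the groups exist is determined by the generations before $T+k$.

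*Conclusion.* Condition on those generations, and suppose that the groups exist for all $i$. The vectors (9) are independent for different $i$. Apply Lemma 6 to each, with $\xi_x=D/a_x$. The conditional probability that $Y_{k,j}(u_i)=Y_{k,j}(v_i)$ for all $i$ and $j$ is at most
$$(C2^{-k/6})^{\rho N'}\le e^{-c_1k^2N'}.$$
Multiplying over $K/2\le k\le K$ and summing over the choices of $(v_i)$ gives
$$\Pr[E]\le n^{-\omega(1)}+2\Delta^{TN'}e^{-c_2K^3N'}.$$
Here $c_1,c_2>0$ depend only on $\eta$ and the bound on $\Delta$. Since $T=o(K)$ and $K^3N'\ge C_0^3(\log n)/\Delta$, this is $O(n^{-3})$ for large $C_0$. Thus $\hat\ell_T(G)\le2K$ w.h.p., which completes the proof of Theorem 3. ∎
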